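\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\mb}{\bar m}

\title{Minimax Rates for Two-Sample Testing of Unaligned Exchangeable
Hyperedge Models with Bounded Hyperedge Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interaction networks are often compared when no correspondence between their
vertices is available. We study the nonparametric form of this problem. Given
$m$ independent hyperedges from each of two unknown laws, decide whether the laws
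agree after a relabeling of the vertices, or are $\varepsilon$ apart in total
variation under every relabeling. Hyperedges have at most $k$ vertices, where
$k\ge2$ is fixed. For models on $n\ge 2k$ vertices, $\varepsilon\le1/48$ and fixed
error probabilities, we show that the number of hyperedges needed is, up to
constant factors,
\[
n^{(2k+1)/3}\varepsilon^{-4/3}+n^{(k+1)/2}\sqrt{\log n}\;\varepsilon^{-2}.
\]
For graphs and fixed $\varepsilon$ this is $n^{5/3}$, compared with $n^{4/3}$ when
the correspondence is known. For infinite vertex sets whose ordered appearance
probabilities are $O(j^{-\alpha})$, $\alpha>1$, the minimax separation rate is
$m^{-1/2}+m^{-3(\alpha-1)/(3\alpha+2k-2)}$. One test attains it for all $\alpha$,
and its level needs no decay assumption. The results are information-theoretic:
our tests search over relabelings and take exponential time.
\end{abstract}

\section{Introduction}\label{sec-intro}

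Many networks are recorded one interaction at a time. A coauthorship network is a
list of papers, and a network of actors is a list of casts. Edge exchangeable
models \cite{CCB,CD,Jan} take these interactions to be the sampled units. A basic
question about two such networks is whether they were generated by the same
mechanism. Since they may involve different people, this can only mean that the
two laws agree after the vertices have been renamed.

Bhattacharya, Chakraborty and Lunde \cite{BCL} approach the question through
summary statistics. They introduce colored subgraph frequencies for exchangeable
hyperedge models, prove central limit theorems for them, and use them to compare
collaboration in statistics, epidemiology and film. They point out that it is not
clear in advance which statistic to use, and they reserve part of the data to
choose one. This raises a more basic problem. How many interactions must be
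observed to detect \emph{every} structural difference of a given size?

If the vertex correspondence is known, the problem is closeness testing for
discrete distributions \cite{Batu}. Hyperedges of size at most $k$ on $n$ vertices
form an alphabet of size $\Theta(n^k)$, so by \cite{CDVV} the sample complexity has
order
\begin{equation}\label{eq-aligned}
n^{2k/3}\varepsilon^{-4/3}+n^{k/2}\varepsilon^{-2}.
\end{equation}
If the correspondence is unknown and $k=1$, a law is just a multiset of
probabilities, which can be learned to fixed accuracy from $O(n/\log n)$
observations \cite{HJW}. For $k\ge2$ there is no such reduction, because a
relabeling must preserve the way hyperedges intersect.

For networks observed as adjacency matrices, two-sample tests have been studied
both with aligned vertices \cite{Gho20} and without them \cite{ATP,Dan,Gho17}.
Wu, Xu and Yu \cite{WXY} find thresholds for detecting correlation between two
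unlabeled random graphs with known parameters. Fischer and Matsliah \cite{FM} test
graph isomorphism with adjacency queries. Fei \cite{Fei} uses our sampling model
with $k=2$ to test properties of the support of one law, such as
triangle-freeness. We know of no earlier determination of the sample complexity of
comparing two unknown hyperedge laws up to relabeling.

\subsection{Our Contributions}

We determine this sample complexity, up to constants, for each fixed $k\ge2$
(Theorem \ref{thm-finite}). Losing the correspondence multiplies the first term of
\eqref{eq-aligned} by $n^{1/3}$ and the second by $\sqrt{n\log n}$. We then treat
infinite vertex sets with polynomially decaying appearance probabilities, the
setting of the degree-filtering theory in \cite{BCL}. Again for bounded hyperedge
size, we find the minimax separation rate and attain it without knowing the decay
exponent (Theorem \ref{thm-infinite}). By contrast, no fixed finite list of colored
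subgraph frequencies distinguishes all well-separated pairs of laws
(Proposition \ref{prop-blind}).

The best upper bound that we can extract from earlier work comes from running the
test of Diakonikolas, Gouleakis, Kane, Peebles and Price \cite{DGKPP} once per
relabeling, with error probability of order $1/n!$. This loses a factor
$(\log n)^{1/3}$ in the first term, and by their lower bound no aligned test with
that error probability can avoid the loss. We remove it by showing that a network
with many approximate symmetries reveals where its frequent hyperedges are.

Several ingredients are borrowed. Using a pilot sample to reduce the influence of
frequent outcomes is the idea behind flattening \cite{DK}. Our first lower bound
combines sign perturbations \cite{Pan} and masking by frequent outcomes
\cite{Batu,CDVV,DK} with a parity construction in the style of Cai, F\"urer and
Immerman \cite{CFI}. Our second lower bound uses the decomposition of a second
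moment over orbits, as in \cite{WXY}.

\section{Problem Setup and Notation}\label{sec-setup}

We fix an integer $k\ge2$ and an error level $\gamma\in(0,1/2)$, and put
\[
\kappa=\frac{2k+1}{3}.
\]
The letters $c,C$ denote positive constants that may change from line to line.
They depend only on $k$ and $\gamma$, and on $\alpha$ and $K$ when those parameters
are present. For an array $a$ and a set $F$ of indices, $a(F)=\sum_{e\in F}a_e$.

\subsection{Exchangeable Hyperedge Models}

A hyperedge is a nonempty subset of $\bbN$ with at most $k$ elements. By de
Finetti's theorem, an infinite exchangeable sequence of hyperedges is conditionally
i.i.d. As in \cite{BCL}, we condition on the directing law. We thus observe two
independent samples
\[
h_1,\dots,h_m\overset{\text{i.i.d.}}{\sim}P,\qquad
h'_1,\dots,h'_m\overset{\text{i.i.d.}}{\sim}Q.
\]
The appearance probabilities of a vertex $v$ are $p_v=\bbP(v\in h_1)$ and
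$p'_v=\bbP(v\in h_1')$. We write $p_{(j)}$ for the $j$-th largest of the $p_v$.
Let $\mathcal P_n$ be the set of laws whose hyperedges lie in $[n]$, and for
$\alpha>1$ and $K>0$ let
\[
\mathcal P(\alpha,K)=\{P:\ p_{(j)}\le Kj^{-\alpha}\text{ for all }j\ge1\}.
\]
No other structure is assumed.

\subsection{Comparison up to Relabeling}

We write $P\cong Q$ if $Q$ is the image of $P$ under an injection
$\pi_0:\{v:p_v>0\}\to\bbN$. For a permutation $\pi$ of $\bbN$, let $\pi P$ be the
law of $\pi(h_1)$, and define
\[
\delta(P,Q)=\inf_\pi\TV(\pi P,Q).
\]
The testing problem is
\[
H_0:\ P\cong Q\qquad\text{against}\qquad H_1:\ \delta(P,Q)\ge\varepsilon .
\]
A possibly randomized test \emph{separates $\mathcal P$ at distance $\varepsilon$}
if it errs with probability at most $\gamma$ for each pair $P,Q\in\mathcal P$
satisfying $H_0$ or $H_1$.

A colored subgraph frequency with $r$ colors, in the sense of \cite{BCL}, is the
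expected number of copies of a fixed edge-colored pattern formed by
$h_1,\dots,h_r$. This number is bounded and does not depend on vertex names. Hence
the frequencies under $P$ and $Q$ differ by at most a constant, depending on the
pattern, times $\delta(P,Q)$.

\section{Inference for Unaligned Networks}\label{sec-main}

Section \ref{sec-blind} explains why subgraph frequencies are not enough. Section
\ref{sec-rates} states the main theorems, and Section \ref{sec-test} constructs the
tests. All proofs are in the Supplement.

\subsection{Differences That Subgraph Frequencies Miss}\label{sec-blind}

Closeness in $\delta$ forces subgraph frequencies to be close. The classical device
of locally isomorphic covers shows that the converse fails.

\begin{prop}[Distant Laws With Equal Frequencies]\label{prop-blind}
For infinitely many $n$ there are laws $P,Q$ on the two-element subsets of $[n]$
with $\delta(P,Q)\ge1/4$ such that all colored subgraph frequencies with at most
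$c\log n$ colors agree under $P$ and $Q$.
\end{prop}

\subsection{Minimax Rates}\label{sec-rates}

\subsubsection{Finite Vertex Sets}

Let $m^*(n,\varepsilon)$ be the least $m$ for which some test separates
$\mathcal P_n$ at distance $\varepsilon$.

\begin{theorem}[Sample Complexity for Finite-Vertex Models]\label{thm-finite}
For all $n\ge2k$ and $0<\varepsilon\le1/48$,
\[
c\,\Psi\le m^*(n,\varepsilon)\le C\,\Psi,\qquad\text{where}\quad
\Psi=\frac{n^{(2k+1)/3}}{\varepsilon^{4/3}}
+\frac{n^{(k+1)/2}\sqrt{\log n}}{\varepsilon^2}.
\]
The lower bound holds even if every hyperedge has exactly $k$ vertices.
\end{theorem}

For fixed $\varepsilon$, the sample complexity $n^{(2k+1)/3}$ lies strictly between
the $n^{2k/3}$ observations needed for aligned testing and the $n^k$ needed to
estimate $P$ in total variation.

\begin{remark}[Alignment]\label{rem-align}
The test computes a set of relabelings and rejects if that set is empty. The proof
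shows that if $P\cong Q$ and $m\ge C\Psi$, then with probability at least
$1-2\gamma$ the set is nonempty and all its members satisfy
$\TV(\pi P,Q)<\varepsilon$. Two networks can therefore be aligned from samples that
are too small to estimate either law.
\end{remark}

\subsubsection{Countably Infinite Vertex Sets}

With infinitely many vertices, most are seen rarely or never, and the test has to
decide from the data which of them to match. Define
\[
\varepsilon_m(\alpha)=m^{-1/2}+m^{-(\alpha-1)/(\alpha-1+\kappa)}.
\]

\begin{theorem}[Adaptive Minimax Rate Under Polynomial Decay]\label{thm-infinite}
For each $m$ there is a test, depending only on $k$ and $\gamma$, for which (i) and
(ii) hold. Its rate is optimal in the sense of (iii).
\begin{enumerate}
\item[(i)] Whenever $P\cong Q$, the test rejects with probability at most $\gamma$.
\item[(ii)] For every $\alpha>1$ and $K>0$, the test rejects with probability at
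least $1-\gamma$ whenever $P,Q\in\mathcal P(\alpha,K)$ and
$\delta(P,Q)\ge C\varepsilon_m(\alpha)$.
\item[(iii)] If $\alpha>1$, $K\ge(2k)^\alpha$ and $m$ is large enough, no test
separates $\mathcal P(\alpha,K)$ at distance $c\,\varepsilon_m(\alpha)$.
\end{enumerate}
\end{theorem}

The rate is $m^{-1/2}$ exactly when $\alpha\ge(2k+4)/3$, which for graphs means
$\alpha\ge8/3$. In this range, testing against all structural differences is
possible at the rate at which a single subgraph frequency is estimated. There is no
logarithmic loss at the critical exponent, and none for adapting to $\alpha$.

\begin{remark}[Larger Hyperedges]\label{rem-large}
If hyperedges may have any finite size, discard those with more than $k$ vertices
from the batches formed in Section \ref{sec-test}. Then (i) still holds, and (ii)
holds when $\delta(P,Q)\ge C\varepsilon_m(\alpha)+\bbP(|h_1|>k)$. We make no claim of
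optimality in that setting.
\end{remark}

\subsection{Construction of the Tests}\label{sec-test}

\subsubsection{Preliminaries}

Replace each observed hyperedge $h$ by a uniformly chosen $k$-tuple whose set of
entries is $h$. We call $k$-tuples \emph{cells}. Vertex maps act on cells entry by
entry. If $\tilde P,\tilde Q$ are the resulting laws, then
\begin{equation}\label{eq-tv}
\TV(\pi P,Q)=\sum_e\big(\tilde P(e)-\tilde Q(\pi e)\big)_+ .
\end{equation}

Put $\mb=m/8$. From each sample take four disjoint batches with independent
$\Poi(\mb)$ sizes. If a sample is too small for this, we do not reject. That event
has probability at most $2\ee^{-m/6}$. At the cost of adding this amount to each
error probability, we may assume that we observe independent counts
\[
X^{(i)}_e\sim\Poi(\lambda_e),\quad Y^{(i)}_f\sim\Poi(\nu_f),\quad i=0,1,2,3,
\qquad\text{where }\lambda=\mb\tilde P,\ \nu=\mb\tilde Q.
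\]

\subsubsection{A Confidence Set for Relabelings}\label{sec-core}

The basic procedure has the following inputs:
\begin{itemize}
\item finite vertex sets $V,V'$ and sets of cells $E\subseteq V^k$,
$E'\subseteq(V')^k$;
\item a set $\Pi$ of injections $V\to V'$, each mapping $E$ into $E'$;
\item an integer $n\ge\max\{3,|V|,|V'|\}$ and a number $M\ge n^{3/2}$.
\end{itemize}
It returns a set $\widehat\Pi\subseteq\Pi$, so we may assume that $\Pi$ is nonempty.
Put $N=n^k$, $M_0=\min\{M,N\}$ and $R=N/M_0$. Let $L=2^I$ be the largest power of
two not exceeding $\min\{R,\log n\}$.

\emph{Step 1: cover one pilot network by copies of the other.} Let
\[
A=\{e\in E:X^{(0)}_e>0\},\qquad B=\{f\in E':Y^{(0)}_f>0\},\qquad W_1=E.
\]
For $t=1,\dots,L-1$, choose $\sigma_t\in\Pi$ to maximize
$|\{e\in W_t\cap A:\sigma_te\in B\}|$, and set
$W_{t+1}=\{e\in W_t:\sigma_te\notin B\}$. Ties are broken by a fixed rule.

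\emph{Step 2: give less weight to cells that are covered early.} Partition $E$ into
the layers $U_i=W_{2^i}\setminus W_{2^{i+1}}$ for $0\le i<I$, and $U_I=W_L$. Set
$w_e=(2^i/L)^{2/3}$ for $e\in U_i$.

\emph{Step 3: compare fresh counts.} Define
\[
Z_{ef}=\Big(\sqrt{X^{(1)}_e}-\sqrt{Y^{(1)}_f}\Big)
\Big(\sqrt{X^{(2)}_e}-\sqrt{Y^{(2)}_f}\Big),\qquad
T(\pi)=\sum_{e\in E}w_eZ_{e,\pi e},
\]
and return
\[
\widehat\Pi=\{\pi\in\Pi:T(\pi)\le\tau\},\qquad
\tau=\sqrt{M_0\,n\,(1+L^{-1}\log n)} .
\]

\begin{prop}[Coverage and Accuracy]\label{prop-core}
Suppose that $\lambda(E)\le M$ and $\nu(E')\le M$. Put
\[
r(n,M)=n^{(2k+1)/4}M^{1/4}+n^{(k+1)/4}(\log n)^{1/4}M^{1/2}.
\]
There is an absolute constant $C_0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $\pi_0\in\Pi$ is nonrandom and $\lambda_e=\nu_{\pi_0e}$ for all
$e\in E$, then $\bbP(\pi_0\notin\widehat\Pi)\le C_0/n$.
\item[(b)] With probability at least $1-C_0/n$, every $\pi\in\widehat\Pi$ satisfies
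\[
\sum_{e\in E}|\lambda_e-\nu_{\pi e}|\le C_0\,r(n,M).
\]
\end{enumerate}
\end{prop}

We briefly explain the proof. The noise in $T(\pi)$ comes from pairs $(e,\pi e)$ in
which both cells are likely to be observed. If a frequent cell can be sent to many
different frequent cells, then some of these lie in $B$, so Step 1 tends to cover it
and it gets a small weight. On the remaining cells, most of the variance is carried
by the graphs of a few fixed relabelings. To describe where $\pi$ agrees with $l$
fixed relabelings takes only $n\log_2(l+1)$ bits. A chaining argument can therefore
replace the entropy $n\log n$ by $O(n)$ in the main term.

Fix an integer $n_0\ge\max\{3,4C_0/\gamma\}$. For Theorem \ref{thm-finite}, replace
$n$ by $\max\{n,n_0\}$ and take $V=V'=[n]$, $E=E'=[n]^k$ and $M=\mb$. Let $\Pi$
consist of all permutations of $[n]$, and reject if $\widehat\Pi$ is empty.

\subsubsection{Degree Filtering at Several Scales}\label{sec-multi}

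For Theorem \ref{thm-infinite}, let $D_v$ and $D'_u$ be the numbers of hyperedges
containing $v$ and $u$ in the two batches with index $3$. Put $d=(\log m)^2$ and
$x_j=2^{1-j}\mb$, and let $J$ be the largest $j$ with $x_j\ge d$. Define
\[
V_j=\{v:D_v>x_j\},\qquad V'_j=\{u:D'_u>x_j/4\}\qquad(0\le j\le J).
\]
For $1\le j\le J$, run the basic procedure on $V_j,V'_j$ with
\begin{align*}
E_j&=V_j^k\setminus V_{j-1}^k,\\
E'_j&=\{f\in(V'_j)^k:\ D'_u\le8x_j\text{ for some entry $u$ of $f$}\},\\
\Pi_j&=\{\text{injections }\pi:V_j\to V'_j\text{ with }
D_v/4\le D'_{\pi v}\le4D_v\text{ for all }v\in V_j\},\\
n_j&=\max\{|V_j|,|V'_j|,n_0j^2\},\qquad M_j=\max\{16x_jn_j,\ n_j^{3/2}\}.
\end{align*}
Each cell of $E_j$ has an entry with $D_v\le2x_j$, so members of $\Pi_j$ do map
$E_j$ into $E_j'$. Call the output $\widehat\Pi_j$. A map $\pi\in\Pi_J$
\emph{survives} if its restriction to $V_j$ lies in $\widehat\Pi_j$ for all
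$1\le j\le J$. We reject if no map survives. For $m$ below a constant
$m_0(k,\gamma)$, we never reject.

\section{Discussion}

For hyperedges of bounded size, Theorems \ref{thm-finite} and \ref{thm-infinite}
determine how much data is needed to compare two interaction networks without a
vertex correspondence. They give a benchmark for methods based on selected
statistics. Our tests are not meant for direct use: they enumerate relabelings,
their constants are not optimized, and we have not evaluated them numerically. It
would be valuable to know which rates are attainable in polynomial time. Samples of
unequal sizes can be handled by truncating the larger one, but we have not
determined the optimal trade-off between the two sizes.

\appendix
\section*{Supplement}

Section \ref{app-blind} proves Proposition \ref{prop-blind}, and Section
\ref{app-core} proves Proposition \ref{prop-core}. The upper and lower bounds in the
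two theorems are proved in Sections \ref{app-upper} and \ref{app-lower}.

\section{Proofs for Section \ref{sec-blind}}\label{app-blind}

\begin{proof}[Proof of Proposition \ref{prop-blind}]
By \cite{LPS}, for infinitely many even $n$ there is an $18$-regular graph $G$ on
$n/2$ vertices with girth greater than $c\log n$ and smallest eigenvalue at least
$-2\sqrt{17}$. The eigenvalue bound implies that every cut contains at most a
fraction $1/2+\sqrt{17}/18<3/4$ of the edges. Let $P$ be uniform on the edges of two
disjoint copies of $G$, and let $Q$ be uniform on the edges of the bipartite double
cover of $G$. The pairs crossing the bipartition have mass $1$ under $Q$ and mass
below $3/4$ under every $\pi P$. Thus $\delta(P,Q)\ge1/4$.

Under either law, one can sample $r$ edges by drawing $r$ uniform edges of $G$ and
choosing one of the two lifts of each at random. If $r$ is less than the girth, the
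edges drawn from $G$ form a forest. Over a forest, every double cover consists of
two disjoint copies of that forest. The two samples can therefore be coupled to
agree up to vertex names.
\end{proof}

\section{Proofs for Section \ref{sec-test}}\label{app-core}

All constants in this section are absolute. Let $g(x)=\bbE\sqrt{\Poi(x)}$, and put
\[
a_e=1-\ee^{-\lambda_e},\qquad b_f=1-\ee^{-\nu_f},\qquad
u_{ef}=g(\lambda_e)-g(\nu_f).
\]
Thus $a_e=\bbP(e\in A)$, $b_f=\bbP(f\in B)$ and $\bbE Z_{ef}=u_{ef}^2$. Also
$a(E)\le M_0$ and $b(E')\le M$. A set $S\subseteq E\times E'$ is a \emph{matching}
if its pairs have distinct first coordinates and distinct second coordinates. For
$\pi\in\Pi$, the set $\Gamma(\pi)=\{(e,\pi e):e\in E\}$ is a matching.

\begin{lemma}[A Single Matching]\label{lem-single}
\begin{enumerate}
\item[(a)] $|\lambda_e-\nu_f|\le2|u_{ef}|\sqrt{1+\lambda_e+\nu_f}$.
\item[(b)] If $\lambda_e=\nu_f$, then $\bbE Z_{ef}=0$ and $\bbE Z_{ef}^2\le Ca_e$.
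\item[(c)] For a nonrandom matching $S$ and $x>0$, with probability at least
$1-\ee^{-x}$,
\[
\sum_SZ_{ef}\ge\frac12\sum_Su_{ef}^2-C\Big(x\sum_Sa_eb_f\Big)^{1/2}-Cx .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscripts. For $X\sim\Poi(\lambda)$, Jensen's inequality gives
\[
g'(\lambda)=\bbE\big(\sqrt{X+1}-\sqrt X\big)
\ge\bbE\frac1{2\sqrt{X+1}}\ge\frac1{2\sqrt{1+\lambda}} .
\]
This proves (a). Since $\ee^{-\lambda}\le(1+\lambda)^{-1/2}$, it also gives
$|a-b|\le2|u|$. Hence
\begin{equation}\label{eq-ab}
(a+b)^2\le4u^2+4ab .
\end{equation}

Let $\xi=\sqrt X-g(\lambda)$. We claim that $\bbE[\xi^2\ee^{\xi^2/4}]\le Ca$. If
$\lambda\le1$, then $g(\lambda)\le\lambda$, so $\xi^2\le X+\lambda^2$ and the
expectation is at most $C\lambda\le Ca$. For $\lambda>1$, Chernoff's bound and the
inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give
$\bbP(|\sqrt X-\sqrt\lambda|\ge s)\le2\ee^{-s^2}$. Thus
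$|g(\lambda)-\sqrt\lambda|\le2$ and $\xi^2\le2(\sqrt X-\sqrt\lambda)^2+8$. The
expectation is then bounded by a constant, while $a>1/2$. This proves the claim.

Write $Z=(u+\zeta_1)(u+\zeta_2)$, where $\zeta_1,\zeta_2$ are independent copies of
a centered variable $\zeta$. This $\zeta$ is the difference of two independent
variables of the form $\xi$, so
\[
\bbE[\zeta^2\ee^{\zeta^2/8}]\le C(a+b).
\]
Part (b) follows. We now use $\ee^y\le1+y+y^2\ee^{|y|}$. For real $s$, the bound
$|s\zeta|\le2s^2+\zeta^2/8$ gives
\[
\bbE\ee^{s\zeta}\le1+Cs^2\ee^{2s^2}\le\ee^{Cs^2}.
\]
For $0\le\theta\le1/8$, the bound $2|\zeta_1\zeta_2|\le\zeta_1^2+\zeta_2^2$ gives
$\bbE\ee^{-2\theta\zeta_1\zeta_2}\le1+C\theta^2(a+b)^2$. By Cauchy--Schwarz and
\eqref{eq-ab}, there is $\theta_0>0$ such that for $0\le\theta\le\theta_0$,
\[
\log\bbE\ee^{-\theta Z}\le-\theta u^2+C\theta^2u^2+C\theta^2(a+b)^2
\le-\tfrac12\theta u^2+C\theta^2ab .
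\]
The variables $Z_{ef}$ along a matching are independent. Put $v=\sum_Sa_eb_f$. By
Markov's inequality, with probability at least $1-\ee^{-x}$,
\[
\sum_SZ_{ef}\ge\frac12\sum_Su_{ef}^2-C\theta v-x/\theta.
\]
Taking $\theta=\min\{\theta_0,\sqrt{x/v}\}$ proves (c).
\end{proof}

The next lemma is the key step. On the cells of $W_t$, the union of any $t$
relabelings satisfies a variance bound of order $M$, rather than the trivial $tM$.

\begin{lemma}[Effect of the Greedy Cover]\label{lem-cover}
With probability at least $1-C/n$, we have $|B|\le2M$ and, for all $t\le L$ and all
$\pi_1,\dots,\pi_t\in\Pi$,
\begin{equation}\label{eq-cover}
\sum_{e\in W_t}a_e\,b\big(\{\pi_1e,\dots,\pi_te\}\big)\le13M .
\end{equation}
Here $\{\pi_1e,\dots,\pi_te\}$ is a set, so repeated cells count once.
\end{lemma}

\begin{proof}
If $S$ is a sum of independent Bernoulli variables, then
$\bbE\ee^{-S}\le\ee^{-\bbE S/2}$. Hence
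\begin{equation}\label{eq-bern}
\bbP(\bbE S-2S\ge2x)\le\ee^{-x}\quad(x>0),\qquad\bbE(\bbE S-2S)_+\le2 .
\end{equation}
There are at most $Ln^{nL}$ nonempty sequences of at most $L$ members of $\Pi$. We
use three events.

First, $|A|\le 2M$ and $|B|\le2M$, except with probability $2\ee^{-M/3}$.

Second, condition on $B$ and consider all sets
\[
F=\{e\in E:\ \pi_1e\notin B,\dots,\pi_{t-1}e\notin B,\ \pi_te\in B\},
\qquad t\le L,\quad\pi_1,\dots,\pi_t\in\Pi.
\]
Since $A$ is independent of $B$, \eqref{eq-bern} shows that all of them satisfy
\begin{equation}\label{eq-G2}
a(F)\le2|F\cap A|+M/L,
\end{equation}
except with probability $Ln^{nL}\ee^{-M/(2L)}$.

Third, fix $\pi_1,\dots,\pi_t$, write $O_e=\{\pi_1e,\dots,\pi_te\}$, and let
\[
\Phi=\sum_{e\in E}a_e\big(b(O_e)-2|O_e\cap B|\big)_+ .
\]
By \eqref{eq-bern}, $\bbE\Phi\le2M$. Each $f\in E'$ lies in at most $t$ of the sets
$O_e$, so changing whether $f\in B$ changes $\Phi$ by at most $2L$. Reveal the
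independent indicators $\mathbf 1\{f\in B\}$ one at a time. The Doob martingale of
$\Phi$ has increments $c_f(\mathbf 1\{f\in B\}-b_f)$, with $c_f$ predictable and
$|c_f|\le2L$. Its predictable quadratic variation is at most $4L^2M$. Freedman's
inequality \cite{Fre} gives
\[
\bbP(\Phi>3M)\le\exp\Big(-\frac{M^2}{2(4L^2M+2LM/3)}\Big)\le\ee^{-M/(10L^2)}.
\]
So $\Phi\le3M$ for all sequences, except with probability
$Ln^{nL}\ee^{-M/(10L^2)}$.

Since $M\ge n^{3/2}$ and $L\le\log n$, the three exceptional probabilities sum to at
most $C/n$. Assume that all three events hold. Let
\[
g_t=\max_{\pi\in\Pi}|\{e\in W_t\cap A:\pi e\in B\}|.
\]
These numbers are nonincreasing. Step $s$ removes $g_s$ elements of $A$, and
$g_t\le|W_t\cap A|$. Hence $tg_t\le g_1+\dots+g_t\le|A|\le2M$. For any $\pi\in\Pi$,
the set $\{e\in W_t:\pi e\in B\}$ is one of the sets $F$. By \eqref{eq-G2}, its
$a$-mass is at most $4M/t+M/L\le5M/t$. Therefore
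\[
\sum_{e\in W_t}a_eb(O_e)
\le\Phi+2\sum_{l=1}^ta\big(\{e\in W_t:\pi_le\in B\}\big)\le3M+10M.\qedhere
\]
\end{proof}

\begin{lemma}[Chaining]\label{lem-chain}
Condition on pilot sets $A,B$ for which \eqref{eq-cover} holds. With conditional
probability at least $1-C/n$,
\[
T(\pi)\ge\frac12\sum_{e\in E}w_eu_{e,\pi e}^2-C\tau\qquad\text{for all }\pi\in\Pi.
\]
\end{lemma}

\begin{proof}
Fix a layer $U_i$, and put $t=2^i$ and
$\Gamma_i(\pi)=\Gamma(\pi)\cap(U_i\times E')$. Let $\mu$ give mass $a_eb_f$ to the
pair $(e,f)$. Starting from $G_0=\emptyset$, choose $\pi_l^*\in\Pi$ to maximize
$\mu(\Gamma_i(\pi)\setminus G_{l-1})$, and set $G_l=G_{l-1}\cup\Gamma_i(\pi^*_l)$,
for $l=1,\dots,t$. These choices do not depend on the variables $Z_{ef}$. The
successive maxima are nonincreasing. Their sum is $\mu(G_t)$, which is at most $13M$
by \eqref{eq-cover}, since $U_i\subseteq W_t$. Thus
\begin{equation}\label{eq-resid}
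\mu\big(\Gamma_i(\pi)\setminus G_{l-1}\big)\le13M_0/l
\qquad(\pi\in\Pi,\ 1\le l\le t).
\end{equation}
We may write $M_0$ in place of $M$ here. Indeed, if $M>N$ then $L=1$, so $l=1$, and
every matching has $\mu$-mass at most $N$.

Partition $\Gamma_i(\pi)$ into the matchings
\[
S_j(\pi)=\Gamma_i(\pi)\cap(G_{2^{j+1}-1}\setminus G_{2^j-1})\quad(0\le j<i),
\qquad S_i(\pi)=\Gamma_i(\pi)\setminus G_{2^i-1}.
\]
By \eqref{eq-resid}, $\mu(S_j(\pi))\le13M_02^{-j}$ for $0\le j\le i$.

For $j<i$, the matching $S_j(\pi)$ takes at most $2^{(j+1)n}$ values as $\pi$
varies. To see this, record for each $v\in V$ the least $l<2^{j+1}$ with
$\pi v=\pi_l^*v$, or record that there is none. If $(e,\pi e)\in G_{2^{j+1}-1}$,
then $\pi e=\pi_l^*e$ as ordered tuples for some $l<2^{j+1}$, so every entry of $e$
has a recorded index. The record determines $\pi e$ for all cells with this
property, and hence it determines $S_j(\pi)$. The last matching $S_i(\pi)$ takes at
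most $n^n$ values.

Apply Lemma \ref{lem-single}(c) to every possible value of $S_j(\pi)$, with
$x=(j+2)n$ for $j<i$ and $x=2n\log n$ for $j=i$. Over all $i$ and $j$, the failure
probability is at most $(I+1)^2\ee^{-n}\le C/n$. Now sum over $j$, using
$\sum_j\sqrt{(j+2)2^{-j}}<\infty$ and $I^2\le C\log n$. For all $\pi$ and $i$,
\[
\sum_{e\in U_i}Z_{e,\pi e}\ge\frac12\sum_{e\in U_i}u_{e,\pi e}^2
-C\Big(\sqrt{M_0n}+\sqrt{2^{-i}M_0n\log n}+n\log n\Big).
\]
Multiply by $(2^i/L)^{2/3}$ and sum over $i\le I$. We have
\[
\sum_{i\le I}(2^i/L)^{2/3}\le C,\qquad
\sum_{i\le I}(2^i/L)^{2/3}2^{-i/2}\le CL^{-1/2},
\]
and $n\log n\le C\sqrt{M_0n}$ because $M_0\ge n^{3/2}$. The total error is therefore
at most $C\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-core}]
For (a), condition on $A$ and $B$. By Lemma \ref{lem-single}(b) and $w_e\le1$, the
variable $T(\pi_0)$ is centered with variance at most $Ca(E)\le CM_0$. Since
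$\tau^2\ge M_0n$, Chebyshev's inequality proves (a).

For (b), work on the events of Lemmas \ref{lem-cover} and \ref{lem-chain}. Every
$\pi\in\widehat\Pi$ then satisfies $\sum_ew_eu_{e,\pi e}^2\le C\tau$. Each round of
Step 1 removes at most $|B|\le2M$ cells, so $|U_i|\le2^{i+1}M$ for $i<I$. Using
$N\le MR$ and $L\le R$, we get
\[
\sum_{e\in E}\frac{1+\lambda_e+\nu_{\pi e}}{w_e}
\le N+\sum_{i<I}2^{i+1}M(L/2^i)^{2/3}+2ML^{2/3}\le CMR .
\]
By Lemma \ref{lem-single}(a) and Cauchy--Schwarz,
\[
\Big(\sum_{e\in E}|\lambda_e-\nu_{\pi e}|\Big)^2\le C\tau MR .
\]
Since $1/L\le2/R+2/\log n$ and $RM_0=N$,
\[
\tau MR\le C\big(MR\sqrt{M_0n}+M\sqrt{Nn\log n}\big).
\]
The first term in parentheses equals $N\sqrt{Mn}$ if $M\le N$, and is at most the
second if $M>N$. In both cases $\tau MR\le Cr(n,M)^2$.
\end{proof}

\section{Proofs of the Upper Bounds in Section \ref{sec-rates}}\label{app-upper}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm-finite}]
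Replacing $n$ by $\max\{n,n_0\}$ changes $\Psi$ by at most a constant factor. If
$m\ge C\Psi$ with $C$ large, then
\[
\mb\ge n^{3/2},\qquad2\ee^{-m/6}\le\gamma/2,\qquad
C_0\,r(n,\mb)<\varepsilon\mb .
\]
If $P\cong Q$, the map $\pi_0$ extends to a permutation of $[n]$, which lies in
$\widehat\Pi$ with probability at least $1-\gamma/4$ by Proposition
\ref{prop-core}(a). For arbitrary $P,Q\in\mathcal P_n$, part (b) and \eqref{eq-tv}
show that with probability at least $1-\gamma/4$, every $\pi\in\widehat\Pi$ has
$\TV(\pi P,Q)<\varepsilon$. Under $H_1$ this forces $\widehat\Pi=\emptyset$. The same
two facts prove Remark \ref{rem-align}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-infinite}(i) and (ii)]
\emph{Degrees.} Let $\mathcal D$ be the event that
\[
\mb p_v/2\le D_v\le2\mb p_v\qquad\text{whenever }\max\{D_v,\mb p_v\}\ge d/4,
\]
and that the same holds for $D'$ and $p'$. We have $D_v\sim\Poi(\mb p_v)$ and
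$\sum_vp_v\le k$. At most $km/d$ vertices have $\mb p_v\ge d/8$, and each violates
the condition with probability at most $2\ee^{-cd}$. Any other vertex violates it
only if $D_v\ge d/4$. For large $m$, this has probability at most
\[
\bbE[D_v\mathbf 1\{D_v\ge d/4\}]=\mb p_v\,\bbP(D_v+1\ge d/4)\le\mb p_v\ee^{-cd}.
\]
Thus $\bbP(\mathcal D^c)\le Cm\ee^{-cd}$, uniformly in $P$ and $Q$. Choose $m_0$ so
that $J\ge1$ and $\bbP(\mathcal D^c)+2\ee^{-m/6}\le\gamma/2$ for $m\ge m_0$.

Condition on the degrees and assume $\mathcal D$. Then $V_0=\emptyset$, and
\[
\lambda(E_j)\le\sum_{v\in V_j\setminus V_{j-1}}\mb p_v\le4x_jn_j,\qquad
\nu(E'_j)\le\sum_{u\in V'_j:\,D'_u\le8x_j}\mb p'_u\le16x_jn_j .
\]
So Proposition \ref{prop-core} applies at each scale. For either of its parts, the
failure probabilities sum to at most $\sum_jC_0/(n_0j^2)\le\gamma/2$.

\emph{Level.} Suppose that $P\cong Q$ through $\pi_0$. For $v\in V_J$ we have
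$\mb p'_{\pi_0v}=\mb p_v\ge d/2$, and hence $D_v/4\le D'_{\pi_0v}\le4D_v$. The
restriction of $\pi_0$ to $V_j$ therefore belongs to $\Pi_j$ for every $j$. By
Proposition \ref{prop-core}(a), its restriction to $V_J$ survives with conditional
probability at least $1-\gamma/2$. This proves (i).

\emph{Power.} Let $P,Q\in\mathcal P(\alpha,K)$. We may assume that $m$ is large,
since otherwise (ii) is vacuous for a large enough $C$. Put
\[
\beta=\alpha-1,\qquad y_j=2^{j/\alpha},\qquad y=m^{1/(\beta+\kappa)},
\]
and let $j_*$ be the largest $j$ with $y_j\le y$. Then
$x_{j_*}\ge y^{\kappa-1}/4\ge d$, so $j_*\le J$.

Vertices of $V_j$ have $p_v\ge2^{-j}$, and vertices of $V_j'$ have
$p'_u\ge2^{-j-2}$. The decay assumption gives $n_j\le Cy_j$. For $j\le j_*$ we have
$my_j^{-\beta}\ge y_j^\kappa\ge y_j^{3/2}$, and so $M_j\le Cmy_j^{-\beta}$. A vertex
outside $V_{j_*}$ has $\mb p_v\le2x_{j_*}$, and hence $p_v\le Cy^{-\alpha}$.
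Therefore
\[
\sum_{v\notin V_{j_*}}p_v\le\sum_{i\ge1}\min\{Cy^{-\alpha},Ki^{-\alpha}\}
\le Cy^{-\beta}.
\]

Suppose that the conclusion of Proposition \ref{prop-core}(b) holds at all scales
and that some $\pi$ survives. Extend $\pi$ to a permutation of $\bbN$. The sets
$E_1,\dots,E_{j_*}$ partition $V_{j_*}^k$, so \eqref{eq-tv} gives
\begin{align}
\delta(P,Q)&\le\sum_{v\notin V_{j_*}}p_v
+\frac{C_0}{\mb}\sum_{j\le j_*}r(n_j,M_j)\label{eq-delta}\\
&\le Cy^{-\beta}+Cm^{-3/4}\sum_{j\le j_*}y_j^{(3\kappa-\beta)/4}
+Cm^{-1/2}\sum_{j\le j_*}j^{1/4}y_j^{(k+1-2\beta)/4}.\notag
\end{align}
If $\beta<3\kappa$, the middle term is at most
$Cm^{-3/4}y^{(3\kappa-\beta)/4}=Cy^{-\beta}$. Otherwise it is at most
$Cm^{-3/4}\log m\le Cm^{-1/2}$. If $2\beta>k+1$, the last term is at most
$Cm^{-1/2}$. Otherwise it is at most
\[
C(\log m)^{5/4}m^{-1/2}y^{(k+1-2\beta)/4}
=C(\log m)^{5/4}y^{-\beta-(k-1)/12}\le Cy^{-\beta}.
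\]
Hence the survival of any map implies $\delta(P,Q)\le C\varepsilon_m(\alpha)$. This
proves (ii), with a larger constant.

For Remark \ref{rem-large}, replace $p_v$ by $\bbP(v\in h_1,\,|h_1|\le k)\le p_v$,
and similarly for $p'_v$. The retained counts are still independent Poisson
variables. The only other change is an additional term $\bbP(|h_1|>k)$ in
\eqref{eq-delta}.
\end{proof}

\section{Proofs of the Lower Bounds in Section \ref{sec-rates}}\label{app-lower}

We use the $2kq$ vertices $(l,i,s)\in[k]\times[q]\times\{\pm1\}$, and call
$(l,i,1)$ and $(l,i,-1)$ \emph{twins}. The \emph{block}
$\mathbf i=(i_1,\dots,i_k)\in[q]^k$ consists of the $2^k$ hyperedges
\[
h(\mathbf i,s)=\{(l,i_l,s_l):l\in[k]\},\qquad s\in\{\pm1\}^k.
\]
Fix $z>0$ and $\eta\in(0,1]$. A \emph{light} block with sign $\sigma\in\{\pm1\}$
gives $h(\mathbf i,s)$ the intensity $2^{-k}z(1+\eta\sigma s_1\cdots s_k)$. A
\emph{heavy} block gives each of its hyperedges the intensity $2^{-k}$.

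We construct random intensity arrays $\lambda,\nu$ that have the same heavy blocks,
with signs $\sigma_{\mathbf i}$ and $\sigma'_{\mathbf i}$ on the light blocks. They
have the same total mass $\Lambda$, and we set $P=\lambda/\Lambda$ and
$Q=\nu/\Lambda$. For now, the data are independent Poisson counts with means
$\lambda$ and $\nu$. Write $F_+,F_-$ for the laws of the counts in a light block of
each sign, and $F_*$ for their law in a heavy block. Put
\[
\bar F=(F_++F_-)/2,\qquad\Delta=(F_+-F_-)/2.
\]

The signs $\sigma_{\mathbf i}$ are always independent and uniform. Under the
\emph{alternative prior}, $\sigma'$ is an independent copy of $\sigma$. The two
constructions below differ in their heavy blocks and in their \emph{null priors}.

\medskip\noindent\textbf{Construction I.} Assume $\eta^4q^{k-1}\ge1$. Let
$z=c_1(\eta^4q^{k-1})^{-1/3}$, where $c_1\le1/4$ is a constant chosen below. Each
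block is heavy independently with probability $z$. Under the null prior, draw
independent uniform signs $g_{l,i}$ and set
$\sigma'_{\mathbf i}=g_{\mathbf i}\sigma_{\mathbf i}$, where
$g_{\mathbf i}=\prod_lg_{l,i_l}$. Exchanging the twins with $g_{l,i}=-1$ shows that
$P\cong Q$.

\medskip\noindent\textbf{Construction II.} Let
$z=\sqrt{\log q}/(4\eta^2q^{(k-1)/2})$, and make all blocks light. Under the null
prior, draw independent uniform permutations $\pi_1,\dots,\pi_k$ of $[q]$. Put
$\pi\mathbf i=(\pi_1i_1,\dots,\pi_ki_k)$ and
$\sigma'_{\pi\mathbf i}=\sigma_{\mathbf i}$. Again $P\cong Q$.

\medskip
In both constructions $\Lambda\ge zq^k\to\infty$. All limits in this section are as
$q\to\infty$, uniformly in the admissible values of $\eta$.

\begin{lemma}[Separation]\label{lem-far}
In both constructions, with probability $1-o(1)$, all appearance probabilities of
$P$ and $Q$ are at most $3/q$. Under the alternative prior,
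$\delta(P,Q)\ge\eta/48$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
In Construction I, the number of heavy blocks meeting a given pair of twins is
binomial with mean $zq^{k-1}\ge c_1q^{2/3}$. With probability $1-o(1)$, all $kq$ of
these numbers are at most $2zq^{k-1}$. On this event, and always in Construction II,
the appearance probabilities are at most $3/q$, at least $q^k/2$ blocks are light,
and $\Lambda\le3zq^k$. Condition on the heavy blocks, assuming this event, and on
$\sigma$.

It suffices to consider permutations of the $2kq$ vertices. Indeed,
$1-\TV(\pi P,Q)=\sum_h\min\{P(h),Q(\pi h)\}$. If we restrict $\pi$ to those of the
$2kq$ vertices that it keeps inside this set, and extend the restriction to a
permutation of the set, the sum does not decrease.

Fix such a permutation $\pi$. On a light block, the two possible values of $\nu$ are
$2z\eta$ apart in $\ell^1$. At least one of them is therefore at distance $z\eta$ or
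more from $\pi\lambda$ on that block. Under the alternative prior, the signs of $\nu$
are independent and uniform. By Hoeffding's inequality, at least $q^k/8$ blocks
contribute $z\eta$ or more, except with probability $\ee^{-q^k/16}$. In that case
\[
\TV(\pi P,Q)\ge\frac{z\eta q^k}{16\Lambda}\ge\frac\eta{48}.
\]
Finally, $(2kq)!\,\ee^{-q^k/16}\to0$ because $k\ge2$.
\end{proof}

Let $\mathcal L$ be the likelihood ratio of the data under the null prior relative to
the alternative prior. Let $\bbE_1$ denote expectation under the latter.

\begin{lemma}\label{lem-I}
In Construction I, $\bbE_1\mathcal L^2\le(1-9c_1^3)^{-1}$.
\end{lemma}

\begin{proof}
Under the alternative prior, the blocks are independent, and the pair of count
vectors in each block has law
\[
F_0=zF_*\otimes F_*+(1-z)\bar F\otimes\bar F.
\]
Under the null prior and given $g$, the blocks are independent with laws
$F_0+g_{\mathbf i}(1-z)\Delta\otimes\Delta$. The function
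$\phi=(1-z)\Delta\otimes\Delta/F_0$ has mean zero under $F_0$. Since
$F_0\ge zF_*\otimes F_*$, its second moment $\xi$ satisfies
$\xi\le z^{-1}(\sum\Delta^2/F_*)^2$.

If $f_x$ is the mass function of $\Poi(x)$, then
$\sum f_xf_y/f_w=\exp\{(x-w)(y-w)/w\}$. Multiplying over the hyperedges of a block
gives
\[
\sum\frac{F_\sigma F_{\sigma'}}{F_*}
=\exp\{(1-z)^2+\sigma\sigma'z^2\eta^2\}.
\]
As $z\le1/4$, it follows that
$\sum\Delta^2/F_*=\ee^{(1-z)^2}\sinh(z^2\eta^2)\le3z^2\eta^2$. Hence
\[
\xi q^{k-1}\le9z^3\eta^4q^{k-1}=9c_1^3.
\]

We have $\mathcal L=\bbE_g\prod_{\mathbf i}(1+g_{\mathbf i}\phi_{\mathbf i})$, where
$\phi_{\mathbf i}$ is $\phi$ evaluated on block $\mathbf i$. The entrywise product of
two independent copies of $g$ has the law of $g$. Thus, with $S_l=\sum_ig_{l,i}$,
\[
\bbE_1\mathcal L^2=\bbE_g\prod_{\mathbf i}(1+\xi g_{\mathbf i})
\le\bbE\exp(\xi S_1\cdots S_k)
\le\Big(\bbE\exp\big(\xi q^{k-2}S_1^2/2\big)\Big)^2 .
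\]
The last step uses $|S_1\cdots S_k|\le q^{k-2}(S_1^2+S_2^2)/2$. For a standard normal
variable $G$ and $0\le tq<1$,
\[
\bbE\ee^{tS_1^2/2}=\bbE\cosh^q(\sqrt t\,G)\le\bbE\ee^{tqG^2/2}=(1-tq)^{-1/2}.
\]
Take $t=\xi q^{k-2}$.
\end{proof}

\begin{lemma}\label{lem-II}
In Construction II, $\bbE_1\mathcal L^2\le1+o(1)$.
\end{lemma}

\begin{proof}
Under the alternative prior, the block count vectors $X_{\mathbf i},Y_{\mathbf i}$
are independent with law $\bar F$. The function $\psi=\Delta/\bar F$ has mean zero
under $\bar F$. By the formula for the Hellinger distance between Poisson laws, its
second moment $\rho$ satisfies
\[
\rho\le\sum\big(\sqrt{F_+}-\sqrt{F_-}\big)^2
\le z\big(\sqrt{1+\eta}-\sqrt{1-\eta}\big)^2\le2z\eta^2 .
\]
So $\rho^2\le\vartheta:=(\log q)/(4q^{k-1})$.

Now
$\mathcal L=\bbE_\pi\prod_{\mathbf i}(1+\psi(X_{\mathbf i})\psi(Y_{\pi\mathbf i}))$.
Expand the products for two independent copies $\pi,\pi'$ over sets $S$ of blocks. By
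orthogonality, their inner product is the sum of $\rho^{2|S|}$ over the sets with
$\pi S=\pi'S$. These sets are the unions of orbits of $\pi^{-1}\pi'$, which has the
law of $\pi$. Therefore
\[
\bbE_1\mathcal L^2=\bbE_\pi\prod_O\big(1+\rho^{2|O|}\big),
\]
where $O$ ranges over the orbits of $\pi$ on $[q]^k$.

Let $f_l$ be the number of fixed points of $\pi_l$, and let $t$ be the number of
$2$-cycles of $\pi_1$. There are at most $q^{k-2}f_1f_2$ orbits of size one, at most
$q^{k-1}(f_1+2t)$ of size two, and at most $q^k$ others. Both $\vartheta^2q^{k-1}$
and $\vartheta^3q^k$ tend to zero. By Cauchy--Schwarz and
$2f_1f_2\le f_1^2+f_2^2$,
\[
\bbE_1\mathcal L^2\le(1+o(1))\;\bbE\exp\Big(\frac{f_1^2\log q}{4q}\Big)
\Big(\bbE\exp\big(2\vartheta^2q^{k-1}(f_1+2t)\big)\Big)^{1/2}.
\]
Both $\bbP(f_1=i)$ and $\bbP(t=i)$ are at most $1/i!$. All exponential moments of
$f_1$ and $t$ are thus bounded uniformly in $q$, and the last factor tends to $1$.
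For $3\le i\le q$ we have $i^2(\log q)/q\le i\log i$, and $\sum_ii^{i/4}/i!<\infty$.
By dominated convergence, the middle factor also tends to $1$.
\end{proof}

The total variation distance between the two laws of the data is at most
$\frac12(\bbE_1\mathcal L^2-1)^{1/2}$. Choose $c_1$ so that the bound of Lemma
\ref{lem-I} makes this at most $1/2-\gamma$. With probability $1-o(1)$, each Poisson
sample contains at least $zq^k/2$ hyperedges. Given $\lambda,\nu$ and the sample
sizes, these hyperedges, listed in random order, are i.i.d.\ from $P$ and from $Q$.
Hence, in either construction:
\begin{quote}
$(\ast)$ For any test that uses at most $zq^k/2$ draws from each of $P$ and $Q$, the
two error probabilities, averaged over the priors, sum to at least
$1/2+\gamma-o(1)$.
\end{quote}
Note that $1/2+\gamma>2\gamma$.

We also need a two-point bound. Let $P$ give masses $2/3$ and $1/3$ to two disjoint
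$k$-sets, and let $Q$ give them masses $2/3+\varepsilon$ and $1/3-\varepsilon$, where
$\varepsilon\le1/48$. Comparing largest atoms shows that $\delta(P,Q)\ge\varepsilon$.
The Kullback--Leibler divergence between these laws is at most $C\varepsilon^2$. By
Pinsker's inequality, distinguishing $(P,P)$ from $(P,Q)$ with both errors at most
$\gamma$ requires
\begin{equation}\label{eq-two}
m\ge c\,\varepsilon^{-2}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm-finite}]
Put $q=\lfloor n/(2k)\rfloor$ and $\eta=48\varepsilon$. If $q$ is below a
sufficiently large constant, then \eqref{eq-two} proves the claim. Otherwise,
$(\ast)$ and Lemma \ref{lem-far} show that $m^*(n,\varepsilon)>zq^k/2$ in both
constructions. Construction II gives
\[
m^*(n,\varepsilon)\ge\frac{q^{(k+1)/2}\sqrt{\log q}}{8\eta^2}.
\]
If $\eta^4q^{k-1}\ge1$, Construction I gives
$m^*(n,\varepsilon)\ge c_1q^\kappa\eta^{-4/3}/2$. If $\eta^4q^{k-1}<1$, a bound of
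this order already follows from the display, because
\[
q^\kappa\eta^{-4/3}=(\eta^4q^{k-1})^{1/6}\,q^{(k+1)/2}\eta^{-2}.
\]
All the laws used have hyperedges of size exactly $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-infinite}(iii)]
The laws in \eqref{eq-two} use $2k$ vertices, so they lie in $\mathcal P(\alpha,K)$.
Thus no test separates the class at distance $cm^{-1/2}$.

For the other term, take $P,Q$ from Construction I with $\eta=1$, so that
$zq^k=c_1q^\kappa$. Let $h_0$ be a set of $k$ new vertices, let $P_0$ be the point
mass at $h_0$, and put
\[
P'=(1-\omega)P_0+\omega P,\qquad Q'=(1-\omega)P_0+\omega Q,\qquad
\omega=\frac{q}{3(3kq)^{\alpha}}\le\frac14.
\]
By Lemma \ref{lem-far}, with probability $1-o(1)$ every vertex outside $h_0$ has
appearance probability at most $(3kq)^{-\alpha}$ under $P'$ and $Q'$. There are at
most $3kq$ vertices and $K\ge k^\alpha$, so on this event
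$P',Q'\in\mathcal P(\alpha,K)$.

Under the null prior, $P'\cong Q'$. If $\pi h_0=h_0$, then
$\TV(\pi P',Q')=\omega\TV(\pi P,Q)$. Otherwise
$\TV(\pi P',Q')\ge1-2\omega\ge1/2$. So under the alternative prior,
$\delta(P',Q')\ge\omega/48$ with probability $1-o(1)$.

Choose $q=\lceil Cm^{1/(\alpha-1+\kappa)}\rceil$, with $C$ large enough that
$m\omega\le c_1q^\kappa/4$. A sample of size $m$ from $P'$ can be simulated from
$\mathrm{Bin}(m,\omega)$ draws from $P$. This number is at most $c_1q^\kappa/2$ with
probability $1-o(1)$, and the same holds for $Q'$. For large $m$, a test separating
$\mathcal P(\alpha,K)$ at distance $\omega/48$ would therefore contradict $(\ast)$.
Since $\omega\ge cm^{-(\alpha-1)/(\alpha-1+\kappa)}$, the two bounds together prove
(iii).
\end{proof}

\end{document}
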